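\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[small,bf]{caption}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LG}{\overline{\log}(K)}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Revocable Accepts and Rejects in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the identification of the top $m$ out of $K$ arms with a budget of $n$ pulls. Bubeck, Wang and Viswanathan proved that Successive Accepts and Rejects has error exponent at least $n/(8H_2\LG)$, where $H_2$ is the complexity of the instance. We give an algorithm whose accepts and rejects can be revoked, and improve this bound in two ways. First, the constant $1/8$ becomes $2-o(1)$ as $K\to\infty$, which is optimal for every $m$. Second, the factor $\LG$ becomes a function $f$ of the effective number of scales among the gaps, so it is replaced by a constant when the gaps fall into a bounded number of groups. Any nondecreasing $f\ge1$ with $\int 1/f\le1$ is allowed, and a lower bound shows that this integral condition is necessary.
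\end{abstract}

\section{Introduction} \label{sec:intro}
An agent may draw $n$ samples, one at a time, from $K$ unknown distributions on $[0,1]$, called arms. It must then name the $m$ arms with the largest means, and we want its probability of error $e_n$ to be small. For $m=1$ this fixed budget problem goes back to \cite{BMS09} and \cite{ABM10}. For general $m$, \cite{BWV13} defined complexity measures $H_2\le H_1$, recalled in Section~\ref{sec:setup}, and proved that their algorithm SAR (Successive Accepts and Rejects) satisfies
\begin{equation} \label{eq:sar}
e_n\le 2K^2\exp\left(-\frac{n-K}{8\,\LG H_2}\right),\qquad \LG=\frac12+\sum_{i=2}^K\frac1i .
\end{equation}
Later results for general $m$ avoid the factor $\LG$ at some other cost. \cite{GGL12} need to know the complexity. \cite{ST17} change the phase lengths of SAR and keep the constant $1/8$. Their bound gains on some instances and loses on others, and they ask for a method that tunes itself to the instance. The reduction to fixed confidence of \cite{Bal26} pays a logarithm of the budget instead of $\log K$.

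More is known for $m=1$. A factor $\log K$ is unavoidable in the worst case \citep{CL16}, and no strategy is optimal on all instances \citep{Deg23,Gol26}. Minimax exponents are studied by \cite{KTH22,KJH25}, and \cite{WTP23} sharpen the analysis of Successive Rejects. The work closest to ours is \cite{KK26}. For $m=1$ they show that Successive Rejects with optimized phase lengths has exponent $2n/((\log K+\cO(1))H_1)$, with a prefactor exponential in $K$, and that the leading constant is optimal for Gaussian arms of variance $1/4$. Their argument uses the fact that for $m=1$ one only ever rejects. For general $m$ one has to choose between accepting and rejecting, and this choice rests on a noisy estimate of the boundary between good and bad arms.

\medskip
Our main contribution is an algorithm, RAR (Revocable Accepts and Rejects), that reopens its decisions when the estimated boundary moves. For every $\epsilon\in(0,1)$, every $m$ and every budget, and with no knowledge of the instance, it achieves
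\begin{equation} \label{eq:intro}
e_n\le K^{C'}\exp\left(-\frac{(2-\epsilon)\,n}{H_2\,\min\big\{\LG+C',\ C'\Lambda\log^2(e\Lambda)\big\}}\right).
\end{equation}
Here $C'$ depends only on $\epsilon$, and $\Lambda\in[1,\LG]$ is an effective number of scales among the gaps. For large $K$, the first term in the minimum multiplies the exponent in \eqref{eq:sar} by almost $16$. The second term gives an exponent of order $n/H_2$ whenever $\Lambda$ is bounded, for instance when the gaps form a few groups of arbitrary unknown sizes. Both terms are cases of Theorem~\ref{th:main}, which allows any nondecreasing penalty $f\ge1$ with $\int1/f\le1$. Theorem~\ref{th:lower} shows that this condition is necessary. In particular, the best possible constant in place of $1/8$ is $2+o(1)$ as $K\to\infty$, uniformly in $m$.

\medskip
The constant $C'$ is large, so \eqref{eq:intro} is a result about many arms and small error probabilities. It does not dominate the bounds of \cite{ST17} or \cite{Bal26} on every instance and budget, and for $m=1$ the second order term of \cite{KK26} is sharper than ours. To cover moderate $K$, we show in Section~\ref{sec:sar} that the exponent in \eqref{eq:sar} can be multiplied by $4$ for SAR itself, for every $K$.

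\section{Problem setup} \label{sec:setup}
Let $1\le m<K<n$. Arm $i$ yields i.i.d.\ rewards $X_{i,1},X_{i,2},\ldots$ in $[0,1]$ with mean $\mu_i$, independently of the other arms. We write $\wh\mu_{i,s}$ for the average of its first $s$ rewards. In round $t$ the agent pulls an arm $I_t$ and sees its next reward. After at most $n$ pulls it returns a set of $m$ arms. For the analysis we label the arms so that
$$\mu_1\ge\cdots\ge\mu_m>\mu_{m+1}\ge\cdots\ge\mu_K .$$
Arms $1,\ldots,m$ are \emph{good}, the others are \emph{bad}, and $e_n$ is the probability that the returned set is not the set of good arms. Logarithms are natural unless a base is shown.

We use the gaps and complexities of \cite{BWV13}, without their superscript $\langle m\rangle$. The gap of a good arm is $\Delta_i=\mu_i-\mu_{m+1}$, and that of a bad arm is $\Delta_i=\mu_m-\mu_i$. Order the gaps as $\Delta_{(1)}\le\cdots\le\Delta_{(K)}$, and call the position of an arm in this list its \emph{rank}. Then
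$$H_1=\sum_{i=1}^K\Delta_i^{-2},\qquad H_2=\max_{1\le p\le K}p\,\Delta_{(p)}^{-2}.$$
With $\delta=\mu_m-\mu_{m+1}=\Delta_{(1)}=\Delta_{(2)}$ we have $H_1\ge H_2\ge\max\{K,2/\delta^2\}$.

\medskip
We define the \emph{effective number of scales} by
$$\Lambda=\sum_{p=1}^K\lambda_p,\qquad \lambda_p=\min_{p\le \ell\le K}\frac{\Delta_{(\ell)}^2}{\ell\,\Delta_{(p)}^2}.$$
Its terms satisfy
\begin{equation} \label{eq:lambda}
\frac1K\le\lambda_p\le\frac1p\qquad\text{and}\qquad\lambda_p\le\frac1{H_2\delta^2}.
\end{equation}
The first two inequalities are immediate. For the third, let $k$ attain the maximum in $H_2$. If $p\le k$, take $\ell=k$. If $p>k$, use $\lambda_p\le1/k=1/(H_2\Delta_{(k)}^2)$. Since also $\lambda_1\le1/2$, we get $1\le\Lambda\le\LG$.

The quantity $\Lambda$ can be much smaller than $\LG$. The arms whose gaps lie in an interval $[x,ax]$ contribute at most $a^2$ to $\Lambda$, as one sees by taking for $\ell$ the largest of their ranks. So $\Lambda$ is at most the number of distinct gaps, and at most four times the number of dyadic intervals that contain a gap. Taking $\ell=K$ shows that $\Lambda$ is also bounded when $\Delta_{(p)}$ is of order $(p/K)^\alpha$ for a fixed $\alpha\in[0,1/2)$.

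\section{$m$-best arms identification} \label{sec:mbest}
RAR is defined in Figure~\ref{fig:RAR}. It keeps a threshold $\theta$ halfway between the $m^{th}$ and the $(m+1)^{th}$ largest empirical means. An arm that is far enough from $\theta$ is \emph{settled}, that is, provisionally accepted or rejected. The test is repeated for all arms in every round, so a settled arm is pulled again if the threshold comes too close to it.

The meaning of ``far enough'' is learned from the data. Given a scale $N$, we would like to settle an arm with $T$ pulls once its distance to $\theta$ reaches $\sqrt{N/(H_2T)}$. We do not know $H_2$. However, if about $N/s$ arms lie within $\rho$ of the boundary, then $H_2$ is at least about $N/(s\rho^2)$, so $\sqrt s\rho$ can stand in for $\sqrt{N/H_2}$. We ask for $r$ additional arms within distance $\rho$, so that a few misleading arms cannot spoil this estimate. Finally, $N$ decreases with time. An instance with few scales is solved early, while $N$ is still large.

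Several ingredients have appeared before. The statistic $\sqrt T\,|\wh\mu-\theta|$ is the index of \cite{LGC16}, whose threshold is known. A midpoint threshold is used in the analysis of \cite{KTAS12}. Estimating the complexity during the run was suggested by \cite{ABM10}, and \cite{Bal26} also try demanding confidence levels first. The fact that many arms rarely deviate together is exploited for $m=1$ by \cite{WTP23} and \cite{KK26}.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
Parameters: $\epsilon\in(0,1)$ and a nondecreasing function $f:[0,\infty)\to[1,\infty)$.

\medskip
Let $\eta=\epsilon/60$, $r=\lceil100/\eta^2\rceil$, $\kappa=1+21\eta$, and
$$\psi(u)=\frac{1-\eta}{f(u)}+\frac{\eta}{(1+u)^2},\qquad\Psi(u)=\int_0^u\psi(v)\,dv .$$
For $1\le t\le n$ let $u_t$ solve $\Psi(u_t)=(t-1)/n$, and let $N_t=n\psi(u_t)/\kappa$. If there is no solution, let $N_t=0$.

\medskip
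Pull each arm once. Then, for each round $t=K+1,\ldots,n$:
\begin{itemize}
\item[(1)] Let $T_i$ be the number of pulls of arm $i$ so far, and $\wh\mu_i=\wh\mu_{i,T_i}$. Let $\theta$ be the average of the $m^{th}$ and $(m+1)^{th}$ largest of the $\wh\mu_i$, and let $d_i=|\wh\mu_i-\theta|$.
\item[(2)] For each integer $s\ge1$, let $\rho(s)$ be the $(\lceil N_t/s\rceil+r)^{th}$ smallest of the numbers $|\wh\mu_{a,s}-\theta|$, over the arms $a$ with $T_a\ge s$. If there are too few such arms, let $\rho(s)=\infty$. Put $\phi(T)=\min_{1\le s\le T}\sqrt s\,\rho(s)$.
\item[(3)] Call arm $i$ settled in this round if $T_i\ge2N_t$ or $\sqrt{T_i}\,d_i\ge\phi(T_i)$.
\item[(4)] If all arms are settled, stop. Otherwise pull an unsettled arm with the smallest $T_i$.
\end{itemize}
Output: the $m$ arms with the largest empirical means. Ties are broken arbitrarily throughout.
\end{minipage}}
\caption{\label{fig:RAR} The RAR (Revocable Accepts and Rejects) algorithm.}
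\end{figure}

\begin{theorem} \label{th:main}
There is a universal constant $c_0$ such that the following holds with $C=c_0\epsilon^{-4}$. On every instance for which $\int_0^{\Lambda+C}du/f(u)\le1$, RAR with parameters $\epsilon$ and $f$ satisfies
$$e_n\le K^{C}\exp\left(-\frac{(2-\epsilon)\,n}{f(\Lambda+C)\,H_2}\right).$$
\end{theorem}

\begin{proof}
We define an event $\xi$ of high probability, show that on $\xi$ the algorithm cannot stop early with a wrong answer, and then show that on $\xi$ it does stop early. We take $c_0$ sufficiently large, and $\cO(\cdot)$ hides universal constants that do not depend on $c_0$. Note that $\eta\le1/60$.

\medskip\noindent\textbf{Step 1: the schedule.}
Put
$$U=\Lambda+C,\qquad N_*=\frac{n\psi(U)}{\kappa},\qquad z=\sqrt{\frac{N_*}{H_2}},\qquad M=\frac{n}{N_*}\le\frac{\kappa(1+U)^2}{\eta}\le U^3 .$$
Since $\psi(U)\ge(1-\eta)/f(U)$,
\begin{equation} \label{eq:exponent}
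\frac{2(1-2\eta)^2z^2}{1+\eta}\ge\frac{2(1-27\eta)\,n}{f(U)H_2}\ge\frac{(2-\epsilon)\,n}{f(U)H_2}.
\end{equation}
If $N_*<K/\eta$, then $z^2<1/\eta$, and the claimed bound is at least $2^Ce^{-2/\eta}\ge1$. So we assume that $N_*\ge K/\eta$.

The hypothesis on $f$ gives $\Psi(U)\le1$. Hence $\tau=\lceil n\Psi(U)\rceil$ is at most $n$, and $0=u_1<\cdots<u_\tau<U$. As $\psi$ is nonincreasing and at most $1$,
$$MN_*\ge N_1\ge\cdots\ge N_\tau\ge N_* .$$
Monotonicity of $\psi$ also gives $u_t-u_{t-1}\le1/(n\psi(u_t))$ and $U-u_\tau\le1/(n\psi(U))\le1$. Therefore
\begin{equation} \label{eq:clock}
\sum_{t=1}^\tau\frac1{N_t}\ge\kappa u_\tau\ge\kappa(U-1).
\end{equation}

\medskip\noindent\textbf{Step 2: the event $\xi$.}
Let $W_{i,s}=\sum_{l=1}^s(X_{i,l}-\mu_i)$ and $Z_{i,s}=|W_{i,s}|/\sqrt s=\sqrt s\,|\wh\mu_{i,s}-\mu_i|$. Let $s_{-1}=0$, $s_0=\lceil N_*/K\rceil$, and $s_b=2^bs_0$ for $0\le b\le B=\lceil\log_2(n/s_0)\rceil$. \emph{Block} $b$ consists of the integers in $(s_{b-1},s_b]$. If $s\ge s_0$ lies in block $b$, then $s_b\le2s$. Call the pair $(i,b)$ \emph{rough} if
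$$\max_{s_{b-1}<s\le s_b}|W_{i,s}-W_{i,s_{b-1}}|>\frac{\eta z}{10}\sqrt{s_b}.$$
Let $\xi$ be the event that fewer than $r$ pairs are rough and that
\begin{equation} \label{eq:sup}
Z_{i,s}<(1-2\eta)z\qquad\text{for all $i$ and all $s_0\le s\le n$.}
\end{equation}

We use Hoeffding's maximal inequality, $\P(\max_{s\le x}|W_{i,s}|\ge y)\le2e^{-2y^2/x}$ \citep{Hoe63}. The pairs are rough independently of one another, each with probability at most $2e^{-2\eta^2z^2/100}\le2e^{-2z^2/r}$. For \eqref{eq:sup}, cover $[s_0,n]$ by intervals of the form $[x,(1+\eta)x]$ and note that $n/s_0\le KM$. Union bounds give
$$\P(\bar\xi)\le\big(2K(B+1)\big)^re^{-2z^2}+2K\left(1+\frac{\log(KM)}{\log(1+\eta)}\right)\exp\left(-\frac{2(1-2\eta)^2z^2}{1+\eta}\right).$$
We have $M\le(KC)^3$ and $1/\eta\le r\le\sqrt C$. So the two prefactors add up to at most $(KC)^{\cO(r)}\le K^{\cO(\sqrt C\log C)}\le K^C$. By \eqref{eq:exponent}, it remains to prove that the output is correct on $\xi$. We assume from now on that $\xi$ holds.

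Let $q=\lceil\log_2(8/\eta^2)\rceil$. Suppose that $s\in[s_0,n]$ lies in block $b$, and that no pair $(i,b')$ with $b-q<b'\le b$ is rough. Split $W_{i,s}$ into its increments over these blocks and, if $b\ge q$, the term $W_{i,s_{b-q}}$, to which \eqref{eq:sup} applies. This gives
\begin{equation} \label{eq:local}
|W_{i,s}|\le z\sqrt{2^{-q}s_b}+\frac{\eta z}{10}\cdot\frac{\sqrt{s_b}}{1-2^{-1/2}}\le\eta z\sqrt s .
\end{equation}
We draw two consequences. Call an arm \emph{quiet} if it belongs to no rough pair. All but at most $r$ arms are quiet, and
\begin{equation} \label{eq:quiet}
Z_{a,s}\le\eta z\qquad\text{for every quiet arm $a$ and all $s_0\le s\le n$.}
\end{equation}
Call an integer $T\in[s_0,n]$ in block $b$ \emph{clean} if there is no rough pair $(i,b')$ with $|b'-b|\le q$. The integers in $[s_0,n]$ that are not clean lie in at most $r(2q+1)$ blocks. If $T$ is clean, then
\begin{equation} \label{eq:clean}
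|\wh\mu_{a,s}-\mu_a|\le\eta z/\sqrt T\qquad\text{for every arm $a$ and all $T\le s\le n$.}
\end{equation}
Indeed, \eqref{eq:local} applies if $s$ lies in one of the blocks $b,\ldots,b+q$. Otherwise $s\ge2^qT$ and \eqref{eq:sup} suffices.

\medskip\noindent\textbf{Step 3: stopping by round $\tau$ gives the right answer.}
In Steps 3 to 5 we fix a round $t$ with $K<t\le\tau$ that the algorithm reaches, and write $N=N_t$. Let
$$\beta=\max\{\mu_m-\theta,\ \theta-\mu_{m+1}\}\ge\delta/2 .$$
Both $\mu_m$ and $\mu_{m+1}$ are within $\beta$ of $\theta$, so
\begin{equation} \label{eq:gap}
\Delta_a-\beta\le|\mu_a-\theta|\le\Delta_a+\beta\qquad\text{for every arm $a$.}
\end{equation}
Replacing each reward $X$ by $1-X$ and $m$ by $K-m$ exchanges good and bad arms. It preserves the gaps, the $d_a$, $\beta$, $\xi$ and the set of settled arms. So in this round we may assume that $\beta=\mu_m-\theta$.

We claim that
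\begin{equation} \label{eq:settled}
\text{every settled arm $j$ has}\quad T_j\ge s_0\quad\text{and}\quad\sqrt{T_j}\,(d_j+\beta)\ge(1-\eta)z .
\end{equation}
If $T_j\ge2N$, then $T_j\ge s_0$ and $\sqrt{T_j}\,\beta\ge\delta\sqrt{N/2}\ge z$, because $H_2\ge2/\delta^2$. Otherwise $\sqrt{T_j}\,d_j\ge\sqrt s\,\rho(s)$ for some $s\le T_j$. Let $k=\lceil N/s\rceil$. As $\rho(s)$ is finite, $k\le K$, and so $s\ge s_0$. At least $k+r$ arms $a$ satisfy $|\wh\mu_{a,s}-\theta|\le\rho(s)$. At least $k$ of them are quiet, and one of these has $\Delta_a\ge\Delta_{(k)}\ge\sqrt{k/H_2}\ge z/\sqrt s$. By \eqref{eq:gap} and \eqref{eq:quiet},
$$z\le\sqrt s\,\Delta_a\le\sqrt s\,(\rho(s)+\beta)+\eta z\le\sqrt{T_j}\,(d_j+\beta)+\eta z,$$
which proves \eqref{eq:settled}.

A good arm $j$ with $\wh\mu_j\le\theta$ has $\mu_j-\wh\mu_j\ge\beta+d_j$. Comparing \eqref{eq:settled} with \eqref{eq:sup}, we conclude that
\begin{equation} \label{eq:safe}
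\text{every settled good arm $j$ has }\wh\mu_j>\theta .
\end{equation}
At most $m$ empirical means exceed $\theta$. So if the algorithm stops in round $t$, it returns the good arms.

\medskip\noindent\textbf{Step 4: accuracy of the threshold.}
In Steps 4 and 5, suppose that arm $i$ is pulled in round $t$ and that $T=T_i\ge s_0$. Put $w=z/\sqrt T$. By the sampling rule, $T<2N$, $\sqrt T\,d_i<\phi(T)$, and every arm with fewer than $T$ pulls is settled. We first show that
\begin{equation} \label{eq:crudebeta}
\beta\le d_i+w .
\end{equation}
Let $j$ be a good arm with the smallest empirical mean among the good arms. Then $\wh\mu_j$ is at most the $m^{th}$ largest empirical mean, which equals $\theta+\min_ad_a$. Thus $\wh\mu_j\le\theta+d_i$. If $T_j<T$, then $j$ is settled and \eqref{eq:safe} gives $d_j\le d_i$. As $T_j<2N$, this leads to the contradiction
$$\phi(T)\le\phi(T_j)\le\sqrt{T_j}\,d_j\le\sqrt T\,d_i .$$
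Hence $T_j\ge T$. Now \eqref{eq:sup} gives $\mu_m\le\mu_j\le\wh\mu_j+w\le\theta+d_i+w$, which is \eqref{eq:crudebeta}.

Call $T$ \emph{regular} if it is clean and $\delta\le\eta w$. We next show that
\begin{equation} \label{eq:finebeta}
\beta\le2\eta w\qquad\text{if $T$ is regular.}
\end{equation}
Some arm $a\in\{1,\ldots,m+1\}$ has $\wh\mu_a\le\theta$, and it satisfies $\mu_a-\wh\mu_a\ge\beta-\delta+d_a$. If $T_a<T$, then $a$ is settled, and \eqref{eq:settled} gives $Z_{a,T_a}\ge(1-\eta)z-\delta\sqrt T\ge(1-2\eta)z$. This contradicts \eqref{eq:sup}. So $T_a\ge T$, and \eqref{eq:clean} gives $\beta-\delta\le\eta w$, which proves \eqref{eq:finebeta}.

\medskip\noindent\textbf{Step 5: the number of pulls of one arm.}
Suppose in addition that arm $i$ has rank $p\ge2r/\eta$. We show that
\begin{equation} \label{eq:pulls}
T\le68N\lambda_p,\qquad\text{and}\qquad T\le(1+19\eta)N\lambda_p\quad\text{if $T$ is regular.}
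\end{equation}
Define $\gamma>0$ by $\gamma^2=(1+3\eta)N\lambda_p/T$. Both bounds hold if $\gamma>1$, so assume $\gamma\le1$. Let $\ell\ge p$ attain the minimum in $\lambda_p$, and put $k=\ell-2r\ge(1-\eta)\ell$ and $s=\lceil N/k\rceil\ge s_0$. Since $N/k\ge1/\eta$, we have $s\le(1+\eta)N/k\le(1+3\eta)N/\ell$. Together with $z^2\le N\Delta_{(\ell)}^2/\ell$, this gives
\begin{equation} \label{eq:gamma}
\sqrt{s/T}\,\Delta_{(\ell)}\le\gamma\Delta_i,\qquad\sqrt{s/T}\le\gamma,\qquad w\le\gamma\Delta_i .
\end{equation}
In particular $s\le T$.

At least $k+r$ arms of rank at most $\ell$ are quiet. We use them to prove that
\begin{equation} \label{eq:bar}
\phi(T)\le\sqrt s\,(\Delta_{(\ell)}+\beta)+\eta z .
\end{equation}
Suppose first that each of them has at least $s$ pulls. As $\lceil N/s\rceil\le k$, \eqref{eq:gap} and \eqref{eq:quiet} bound $\sqrt s\,\rho(s)$ by the right side of \eqref{eq:bar}. Suppose instead that one of them, $a$, has $T_a<s$. Then $a$ is settled and $s_0\le T_a<2N$. So $\phi(T)\le\phi(T_a)\le\sqrt{T_a}\,d_a$, and \eqref{eq:gap} and \eqref{eq:quiet} again give \eqref{eq:bar}. Since $\sqrt T\,d_i<\phi(T)$, we deduce from \eqref{eq:gamma} and \eqref{eq:bar} that
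\begin{equation} \label{eq:d}
d_i\le\gamma\Delta_i+\gamma\beta+\eta w .
\end{equation}

Suppose that $\gamma\le1/8$. Then \eqref{eq:d} and \eqref{eq:crudebeta} give $\frac78d_i\le\gamma\Delta_i+(\frac18+\eta)w$, so $d_i\le2\gamma\Delta_i$. By \eqref{eq:gap}, \eqref{eq:sup} and \eqref{eq:crudebeta},
$$\Delta_i\le d_i+w+\beta\le2d_i+2w\le6\gamma\Delta_i<\Delta_i,$$
which is impossible. Hence $\gamma>1/8$ and $T\le64(1+3\eta)N\lambda_p\le68N\lambda_p$.

If $T$ is regular, then \eqref{eq:gap}, \eqref{eq:clean}, \eqref{eq:d} and \eqref{eq:finebeta} give
$$\Delta_i\le d_i+\eta w+\beta\le\gamma\Delta_i+6\eta w\le(1+6\eta)\gamma\Delta_i .$$
Hence $T\le(1+3\eta)(1+6\eta)^2N\lambda_p\le(1+19\eta)N\lambda_p$. This proves \eqref{eq:pulls}.

\medskip\noindent\textbf{Step 6: the algorithm stops by round $\tau$.}
Suppose on the contrary that an arm is pulled in each of the rounds $1,\ldots,\tau$. Let $v_i=\sum_{t\le\tau:\,I_t=i}1/N_t$, so that $\sum_iv_i\ge\kappa(U-1)$ by \eqref{eq:clock}. Consider an arm $i$ of rank $p$ and the last round $t\le\tau$ in which it is pulled. Let $N=N_t$, and let $T$ be its number of pulls before that round. Since $(N_t)$ is nonincreasing and $1/N\le\eta/K\le\eta\lambda_p$,
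$$v_i\le\frac{T+1}N\le\frac TN+\eta\lambda_p .$$
We split the arms into three classes.
\begin{enumerate}
\item Arms with $p<2r/\eta$. As $T<2N$, each has $v_i\le3$. Together they contribute $\cO(\eta^{-3})$.
\item Other arms for which $T<s_0$ or $T$ is regular. In the first case $T<N_*/K\le N\lambda_p$, and in the second \eqref{eq:pulls} applies. Together they contribute at most $(1+20\eta)\Lambda$.
\item The remaining arms. They satisfy $s_0\le T\le68N\lambda_p$, and $T$ is not regular.
\end{enumerate}
For an arm in the third class, either $T$ is not clean, or
$$\frac{\eta^2z^2}{\delta^2}<T\le\frac{68N}{H_2\delta^2}\le\frac{68Mz^2}{\delta^2},$$
where we used \eqref{eq:lambda}. So the values of $T$ in this class lie in at most $r(2q+1)+\cO(\log(M/\eta))=\cO(\eta^{-2}\log U)$ blocks. Fix one such block $b$ and let $P=N_*/s_b$. An arm of the third class with $T$ in block $b$ satisfies
$$v_i\le\frac2P,\qquad v_i\le\frac{69}p,\qquad p\le\frac{68N}T\le136MP .$$
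Use the first bound for the ranks $p\le P$ and the second for the others. The block then contributes at most $2+69(1+\log(136M))=\cO(\log U)$.

Adding the three classes, we obtain
$$(1+21\eta)(U-1)\le(1+20\eta)\Lambda+\cO\big(\eta^{-3}+\eta^{-2}\log^2U\big).$$
Now $\Lambda\le U-1$ and $1/\eta\le60(U/c_0)^{1/4}$. Hence $U-1=\cO(\eta^{-4}+\eta^{-3}\log^2U)=\cO(c_0^{-3/4}U)$, which is false when $c_0$ is large. So on $\xi$ the algorithm stops by round $\tau$, and by Step 3 its output is correct.
\end{proof}

A single choice of $f$ gives both of the improvements announced in the introduction.

\begin{corollary} \label{cor:both}
For every $\epsilon\in(0,1)$ there is a constant $C'$, depending only on $\epsilon$, such that RAR, with parameters depending only on $\epsilon$ and $K$, satisfies \eqref{eq:intro} on every instance.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\epsilon/3$, its constant $C$, and
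$$\frac1{f(u)}=\frac{1-\epsilon/3}{\LG+C}+\frac{\epsilon/3}{(u+e)\log^2(u+e)} .$$
The integral condition holds because $\Lambda\le\LG$ and the second term has integral $\epsilon/3$ over $[0,\infty)$. Bound $1/f(\Lambda+C)$ from below by each term in turn, and use $(2-\epsilon/3)(1-\epsilon/3)\ge2-\epsilon$ and $\Lambda\ge1$.
\end{proof}

The dependence on $\Lambda$ cannot be recovered from \eqref{eq:sar} by changing the phase lengths. If each arm has $\omega_jn$ pulls when $j$ arms are active, the analysis of SAR gives an exponent proportional to $n\min_j\omega_j\Delta_{(j)}^2$. The budget forces $j\omega_j\le1/\LG$ for some $j\ge2$. On an instance with $j$ equal small gaps and $K-j$ equal large gaps, that exponent is $\cO(n/(H_2\log K))$, although $\Lambda\le2$.

\section{Lower bound} \label{sec:lower}
We now show that neither the constant $2$ nor the integral condition in Theorem~\ref{th:main} can be improved, even if $H_2$ is replaced by the larger $H_1$. A strategy here is a sequence of algorithms, one for each budget. The proof raises one arm of a base instance at a time, as in \cite{CL16}, and uses widely separated gaps, as \cite{Gol26} and \cite{KK26} do for $m=1$. What we add is to allow any $m$ and to keep track of $\Lambda$.

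\begin{theorem} \label{th:lower}
Let $K\ge21$, $1\le m<K$, and let $f:[0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that a strategy satisfies
$$\liminf_{n\to\infty}\frac1n\log\frac1{e_n}\ge\frac{2}{f(\Lambda)H_1}$$
on every Bernoulli instance with a unique set of $m$ best arms. Then $\int_3^{\log K}du/f(u)\le1$.
\end{theorem}

\begin{proof}
By the reflection $X\mapsto1-X$ we may assume that $m\le K/2$. Let $J=K-m+1>K/2$. In this proof the arms are not labeled by decreasing mean. For small $\gamma>0$ and $1\le k\le J$, put $x_k=\gamma^{2(J-k)+1}$. In the instance $\nu^1$, arm $k\le J$ has mean $\frac12-\gamma x_k$, and the other $m-1$ arms have mean $\frac34$. For $2\le k\le J$, the instance $\nu^k$ is obtained from $\nu^1$ by raising the mean of arm $k$ to $\frac12+x_k$. For each $k\ge1$, the good arms of $\nu^k$ are arm $k$ and the arms of mean $\frac34$.

Fix $k\ge2$ and let $\gamma\to0$. In $\nu^k$, arms $1,\ldots,k$ have gaps $(1+o(1))x_k$. All other gaps are at least $x_k/\gamma$, and the $m-1$ largest are equal. Hence $x_k^2H_1(\nu^k)\to k$, and for small $\gamma$,
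$$\Lambda(\nu^k)\le1+o(1)+\sum_{p=k+1}^J\frac1p+\frac{m-1}K\le2+\log\frac Jk .$$

Let $A$ be the event that the output is the good set of $\nu^1$, and let $T_k$ be the total number of pulls of arm $k$. Write $\kl$ for the relative entropy between Bernoulli distributions. The change of measure inequality \citep[Lemma~1]{KCG16} gives
$$\E_{\nu^1}[T_k]\;\kl\left(\tfrac12-\gamma x_k,\tfrac12+x_k\right)\ge\kl\big(\P_{\nu^1}(A),\P_{\nu^k}(A)\big)\ge\P_{\nu^1}(A)\log\frac1{\P_{\nu^k}(A)}-\log2 .$$
We have $\P_{\nu^k}(A)\le e_n(\nu^k)$, and $\P_{\nu^1}(A)\to1$ as $n\to\infty$. Since $\sum_kT_k\le n$, the hypothesis yields
$$\sum_{k=2}^J\frac{2}{f(2+\log(J/k))\,H_1(\nu^k)\,\kl(\frac12-\gamma x_k,\frac12+x_k)}\le1 .$$
As $\gamma\to0$, the relative entropy in the denominator is $(2+o(1))x_k^2$. Therefore
$$\sum_{k=2}^J\frac1{k\,f(2+\log(J/k))}\le1 .$$
The interval $[3+\log\frac J{k+1},\,3+\log\frac Jk]$ has length at most $1/k$ and lies to the right of $2+\log\frac Jk$. So the $k^{th}$ term is at least the integral of $1/f$ over it. These intervals cover $[3,3+\log(J/2)]$, which contains $[3,\log K]$.
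\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} match to first order. Let $f$ satisfy the conclusion of Theorem~\ref{th:lower}, with $\log K\ge3+(C+5)/\epsilon$. Then $f(4)\ge1$ and $f(\log K)\ge\log K-3$, so $\int_3^{\log K+C+5}du/f(u)\le1+\epsilon$. Theorem~\ref{th:main} therefore applies to $u\mapsto(1+\epsilon)f(u+4)$ on every instance, and gives the exponent
$$\frac{2-\epsilon}{1+\epsilon}\cdot\frac{n}{f(\Lambda+C+4)\,H_2}.$$
Thus every penalty that Theorem~\ref{th:lower} does not exclude is attained, up to a factor $1+\cO(\epsilon)$ and a shift of $\Lambda$ that depends only on $\epsilon$. In the other direction, $\int^\infty du/(u\log(eu))$ diverges, so $\Lambda\log^2(e\Lambda)$ cannot be replaced by $\Lambda\log(e\Lambda)$ in \eqref{eq:intro}. Taking $f$ constant in the two theorems gives the optimal constant in \eqref{eq:sar}.

\begin{corollary} \label{cor:minimax}
Let $R_{K,m}$ be the supremum over strategies of the infimum over instances of $H_2\liminf_n\frac1n\log\frac1{e_n}$. For $K\ge21$, $1\le m<K$ and $\epsilon\in(0,1)$,
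$$\frac{2-\epsilon}{\LG+c_0\epsilon^{-4}}\le R_{K,m}\le\frac2{\log K-3}.$$
In particular $R_{K,m}\log K\to2$ as $K\to\infty$, uniformly in $m$.
\end{corollary}

\section{A sharper bound for SAR} \label{sec:sar}
We end with an improvement of \eqref{eq:sar} that involves no large constant. Recall how SAR works. At the end of the phase with $j$ active arms, each of them has been pulled $s=\lceil(n-K)/(j\LG)\rceil$ times. Let $y_1\ge\cdots\ge y_j$ be their empirical means, and suppose that $a$ arms remain to be accepted. If $a\in\{0,j\}$, the remaining decisions are forced. Otherwise SAR accepts an arm with empirical mean $y_1$ if $y_1-y_{a+1}>y_a-y_j$, rejects an arm with empirical mean $y_j$ if the opposite strict inequality holds, and does either in case of equality. The original analysis bounds the deviation of each arm separately. We bound a signed sum of at most four deviations instead.

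\begin{theorem} \label{th:sar}
For all $1\le m<K<n$, SAR satisfies
$$e_n\le K^5\exp\left(-\frac{n-K}{2\,\LG H_2}\right).$$
\end{theorem}

\begin{proof}
Suppose that the first error occurs with $j$ active arms. Then exactly $a$ of them are good, and $1\le a<j$. Write $\wh\mu_i=\wh\mu_{i,s}$. We claim that there are a set $G$ of good arms and a set $D$ of bad arms, with $|G|=|D|\in\{1,2\}$, such that
\begin{equation} \label{eq:four}
\sum_{i\in G}\mu_i-\sum_{i\in D}\mu_i\ge\Delta_{(j)}\qquad\text{and}\qquad\sum_{i\in G}\wh\mu_i\le\sum_{i\in D}\wh\mu_i .
\end{equation}
By reflection, assume that the error is to accept a bad arm $b$. Then $\wh\mu_b=y_1$ and $y_1+y_j\ge y_a+y_{a+1}$. Some active arm $c$ has $\Delta_c\ge\Delta_{(j)}$. Let $g$ be an active good arm with the smallest empirical mean among the active good arms. These arms and $b$ all have empirical mean at least $\wh\mu_g$, so $y_{a+1}\ge\wh\mu_g$.

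If $c$ is good, take $G=\{c\}$ and $D=\{b\}$. If $c=b$, take $G=\{g\}$ and $D=\{b\}$. Now let $c\ne b$ be bad. If $a=1$, then $\wh\mu_c\ge y_j\ge y_2\ge\wh\mu_g$, and we take $G=\{g\}$ and $D=\{c\}$. If $a\ge2$, let $g'$ be the active good arm with the next smallest empirical mean. Then $y_a\ge\wh\mu_{g'}$, so $\wh\mu_b+\wh\mu_c\ge\wh\mu_g+\wh\mu_{g'}$, and we take $G=\{g,g'\}$ and $D=\{b,c\}$. This proves the claim.

Fix $j$, $G$ and $D$ satisfying the first inequality in \eqref{eq:four}. The second involves at most $4s$ independent rewards, so by Hoeffding's inequality its probability is at most
$$\exp\big(-s\Delta_{(j)}^2/2\big)\le\exp\left(-\frac{n-K}{2\,\LG H_2}\right).$$
There are at most $K^5$ triples $(j,G,D)$.
\end{proof}

Since $\min\{1,K^5e^{-4x}\}\le K^{5/4}e^{-x}$, Theorem~\ref{th:sar} implies \eqref{eq:sar} for every budget.

\end{document}
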